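# The Price of a Round Trip in Similarity Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache answers a $k$-nearest neighbor query by mixing stored objects with objects fetched from a server. Existing guarantees charge a fixed price per fetched object, although fetching one object often takes almost as long as fetching ten. We determine how the shape of the fetching cost limits polynomial-time caching policies. Let a complete miss cost 1. We present an online policy that, given $\lambda$ times the memory of the best static cache, loses at most $1/\lambda$ per request, up to vanishing terms. This holds for every nondecreasing fetching cost, every $k$, and arbitrary dissimilarities. For a concave cost the loss is at most $(\gamma+4/\sqrt k)/\lambda$, where $\gamma$ is the largest gap between the cost and its chord. The term $\gamma/\lambda$ is optimal: for affine costs under the Small Set Expansion Hypothesis, and for every concave shape under the random CSP hypothesis of Barak, Kindler, and Steurer.

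## I. Introduction

Retrieval and recommendation services answer a query with the $k$ catalog objects that resemble it most. An edge server can shorten the response time by returning stored objects that are nearly as good. How much time it saves depends on the network. When transmission dominates, each object served locally saves the same amount. When latency dominates, almost nothing is saved until the entire answer is local.

Si Salem, Neglia, and Carra [1] studied the first regime. Their policy, AÇAI, asymptotically obtains a fraction $1-1/e$ of the gain of the best static cache. They remark that AÇAI is easily adapted to a fetching cost that does not depend on the number of objects retrieved [1, Sec. IV-A]. The rule for composing answers does adapt easily. Whether the guarantee survives appears not to have been examined.

In this paper, we ask *how much an efficient policy must lose when the fetching cost is not linear, and how much extra memory compensates for it*. Our contributions are the following:

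- We propose CACAO (Caching with Arbitrary Costs by Ascent and Oversampling). With $\lambda$ times the memory of the benchmark, its normalized gain is asymptotically within $1/\lambda$ of the optimum. For concave costs, it is within $(\gamma+4/\sqrt k)/\lambda$.
- We prove conditional lower bounds that match $\gamma/\lambda$, including the constant. They also show that, among concave shapes, only the linear one admits a constant-factor guarantee for all $k$, even with any constant factor of extra memory.
- As a by-product, we reduce the cost factor of the bicriteria algorithm for partial set multi-cover in [12] from $O(r_{\max}\log^2 n/\varepsilon)$ to $O(1/\varepsilon)$.

We review similarity caches in Sec. II and other background in Sec. III. Sec. IV presents CACAO and Sec. V the lower bounds. Complete proofs are in the Supplementary Material.

## II. Similarity Caches

A server stores a catalog $\mathcal N=[N]$. A request $r$ must be answered with $k\le N$ distinct objects, and including object $o$ incurs a *dissimilarity cost* $c_d(r,o)\ge0$. The objects of the answer that are not in the cache incur a *fetching cost*. As in the analysis of [1], the dissimilarities are revealed when the request arrives. We assume no metric structure.

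**Caching policies.** SIM-LRU [2] and QCache [3] serve a request entirely from the cache or entirely from the server. This suits a flat fetching cost, but these policies have no regret guarantee. The analyses in [4]–[6] concern a single returned object, for which all fetching costs have the same shape.

AÇAI handles general $k$ with a linear cost. Its gain is a sum of truncated linear functions, and [7] extends its guarantee to that whole class of submodular functions. With a flat cost the gain is no longer submodular, because objects can complement as well as replace one another.

## III. Other Relevant Background

**Bundles without substitutes.** Suppose each request needs one fixed set of objects. Competitive policies for this case are studied in [9], and maximizing static hits is the densest subhypergraph problem [10]. Gollapudi et al. [11] threshold a linear program to multiply the size by $\lambda$ and the miss rate by $\lambda/(\lambda-1)$. This implies an offline additive loss of $1/\lambda$, and is the closest earlier result. Thresholding fails for similarity caching, since a good fractional state can be spread thinly over many substitutes. We obtain the same constant online, with graded substitutes and any fetching cost.

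**Multiple coverage.** Suppose each request needs a given number of objects from a given set. With linear partial credit, rounding loses a fraction $\Theta(1/\sqrt k)$ [8], which corresponds to our lower-order term. Without partial credit, the problem is partial set multi-cover. Shi et al. [12] gave a bicriteria algorithm and asked for one that does not depend on the largest demand $r_{\max}$.

**Techniques.** Our relaxation uses Balas's disjunctive formulation [14]. Scaling a strengthened covering program and then sampling is familiar from [13]. We also use a martingale estimate of the kind found in ballot and ruin problems [15], exponential weights [16], and sampling with permanent random numbers [17]. The new step is a randomized choice of how many objects to serve locally. In expectation it pays no more dissimilarity than the relaxation, at every distance simultaneously.

## IV. CACAO Design

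### A. Cost Assumptions

Fetching $m$ objects costs $f(m)$, where $f$ is nondecreasing and $f(0)=0$. We choose units so that $f(k)=1$. The main example is the *affine* cost
$$f(m)=\beta+(1-\beta)m/k\qquad(m\ge1),\tag{1}$$
where $\beta$ is the share of the round trip in a complete miss. AÇAI has $\beta=0$, and the *flat* cost has $\beta=1$. Define
$$\gamma=\max_m\Big(f(m)-\frac mk\Big),\qquad 
\kappa=\begin{cases}\min\{1,\gamma+4/\sqrt k\}&\text{if $f$ is concave,}\\ 1&\text{otherwise.}\end{cases}$$
For the affine cost, $\gamma=\beta(1-1/k)$.

Treating a flat cost as linear can lose nearly everything, whatever the value of $\lambda$. Consider requests that accept no substitutes. A fraction $1-\varepsilon$ of them need $k-1$ common objects and a random one of $h-k+1$ others. The rest need a random $k$-subset of $2\lambda h$ decoys. A cache of size $h$ avoids a fraction $1-\varepsilon$ of the round trips. But if $h\ge2k$ and $k>4\lambda/\varepsilon$, the $\lambda h$ most popular objects are all common objects or decoys, and storing them avoids almost none.

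### B. Cache State and Service Gain

We identify a cache state $\mathbf x\in\{0,1\}^N$ with the set of stored objects. The service cost and the caching gain are
$$C(r,\mathbf x)=\min_{|A|=k}\Big\{\sum_{o\in A}c_d(r,o)+f(|A\setminus\mathbf x|)\Big\},\qquad G(r,\mathbf x)=C(r,\emptyset)-C(r,\mathbf x).$$
The gain is nondecreasing in $\mathbf x$ and lies in $[0,1]$.

For a given request, relabel the objects by increasing dissimilarity $d_1\le\dots\le d_N$. Write $\mathbf x[i]=\sum_{o\le i}x_o$, and set
$$\phi(j)=1-f(k-j),\qquad a_i=(k-i)_+,\qquad \alpha_i=d_{i+1}-d_i\ \ (i<N),\qquad\alpha_N=1 .$$
Thus $\phi(j)$ is the fetching cost saved by serving $j$ objects locally. Lemma 1 in the Supplementary Material gives
$$G(r,\mathbf x)=\max_{0\le j\le k}\Big\{\phi(j)-\sum_{i=1}^N\alpha_i\big(j-a_i-\mathbf x[i]\big)_+\Big\}.\tag{2}$$
For $\mathbf y\in\mathbb R_{\ge0}^N$, define the *fractional gain*
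$$\widehat G(r,\mathbf y)=\max_{p,\mathbf w}\ \sum_{j=0}^k\Big[p_j\phi(j)-\sum_{i=1}^N\alpha_i\big(p_j(j-a_i)-\mathbf w^j[i]\big)_+\Big].\tag{3}$$
Here $p$ is a probability vector, $0\le w^j_o\le p_j$, and $\sum_j\mathbf w^j\le\mathbf y$. This is a linear program with $O(kN)$ variables. Its value is concave in $\mathbf y$, lies in $[0,1]$, and is at least $G$ on integral states.

### C. Cache Updates

The benchmark stores $h<N$ objects, and the policy may store $\lambda h$, where $\lambda\ge1$.

> **Algorithm 1: CACAO.** Parameters: $\eta\in(0,1]$ and $\varepsilon\in[0,1)$.
>
> Set $y_{1,o}=h/N$ for every $o$. Draw independent uniform variables $U_o\in[0,1]$ once. For $t=1,\dots,T$:
>
> 1. Form the sample $\{o:U_o<(1-\varepsilon)\lambda y_{t,o}\}$. Let $\mathbf x_t$ be this sample, truncated to its first $\lfloor\lambda h\rfloor$ objects in a fixed catalog order.
> 2. Receive $r_t$ and serve it at cost $C(r_t,\mathbf x_t)$.
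> 3. Solve (3) at $\mathbf y_t$. Let $\boldsymbol\pi_t\ge0$ be optimal multipliers of the constraints $\sum_j\mathbf w^j\le\mathbf y_t$, and put $g_{t,o}=\min\{1,\pi_{t,o}\}$.
> 4. Set $y_{t+1,o}\propto y_{t,o}e^{\eta g_{t,o}}$, normalized to have sum $h$.

Each step takes polynomial time. As usual, we neglect the rounding of exponentials to polynomial precision.

### D. Rounding the Fractional State

The main technical result compares independent oversampling with the fractional gain.

**Theorem IV.1.** *Let $\lambda\ge1$ and $\mathbf y\ge0$. Let $\mathbf x$ contain each object $o$ independently with probability $\min\{1,\lambda y_o\}$. For every request $r$,*
$$\mathbb E\,G(r,\mathbf x)\ \ge\ \widehat G(r,\mathbf y)-\kappa/\lambda .$$

The proof, in Sec. S-II, scans the objects in order of dissimilarity. The fractional solution sets a deadline for each local slot of the answer, and sampled objects arrive at rate $\lambda$. If a slot is used with probability $z\ge1/\lambda$, the relevant deadlines are at least $z$ apart. After a uniform shift, one of them is missed with probability at most $1/(\lambda z)$. The probability of using the slot therefore falls by at most $1/\lambda$, however many deadlines there are.

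### E. Theoretical Guarantees

The request sequence is arbitrary and fixed in advance. As in [1], we compare the best static gain with the *normalized average gain* of the policy:
$$\mathrm{OPT}_h=\max_{|\mathbf x|\le h}\frac1T\sum_{t=1}^TG(r_t,\mathbf x),\qquad \mathrm{NAG}=\frac1T\sum_{t=1}^TG(r_t,\mathbf x_t).$$

**Theorem IV.2.** *With $\eta=\sqrt{h\ln(N/h)/T}\le1$, CACAO satisfies*
$$\mathrm{OPT}_h-\mathbb E\,\mathrm{NAG}\ \le\ \frac\kappa\lambda+\varepsilon+e^{-\varepsilon^2\lambda h/2}+2\sqrt{\frac{h\ln(N/h)}T}.$$
*After the initial fill, it inserts at most $4\lambda\sqrt{hT\ln(N/h)}$ objects in expectation.*

If the capacity need only hold in expectation, as for the coupled rounding of [1], we can take $\varepsilon=0$ and omit the truncation. Both middle terms then disappear.

We say that a policy has *$\lambda$-deficit* $\Delta$ if it runs in polynomial time, never stores more than $\lambda h$ objects, and satisfies
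$$\mathrm{OPT}_h-\mathbb E\,\mathrm{NAG}\le\Delta+\mathrm{poly}(N)\,T^{-c}$$
for some constant $c>0$.

**Corollary IV.3.** *For all fixed $\lambda\ge1$ and $\varepsilon\in(0,1)$, some policy has $\lambda$-deficit $\kappa/\lambda+2\varepsilon$.*

The rounding theorem also applies offline. In *partial set multi-cover*, sets have costs and each of $n$ elements has a demand. An element is satisfied if the number of chosen sets containing it meets its demand. The goal is to satisfy $qn$ elements at minimum cost.

**Corollary IV.4.** *For fixed $q,\varepsilon\in(0,1)$, a randomized polynomial-time algorithm satisfies $(1-\varepsilon)qn$ elements at cost at most $6/(\varepsilon q)$ times the optimum, with high probability.*

## V. Lower Bounds

Exponential weights over all cache states has vanishing average regret, so any positive lower bound on the deficit must be computational. We use two assumptions.

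**Small Set Expansion Hypothesis (SSEH) [18].** We need only the following consequence, due to Manurangsi [19, Lemma 9]. For every $\delta>0$, it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$.

**Theorem V.1.** *Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. Fix $\lambda\ge1$ and a rational $\beta\in(0,1]$. For the affine cost (1), with $k$ part of the input, no policy has a constant $\lambda$-deficit smaller than $\beta/\lambda$. This remains true if $k$ is required to exceed any given constant.*

For the flat cost, the infimum of the achievable deficits is therefore exactly $1/\lambda$.

**Random CSP hypothesis (RCSP) [20].** Let $K=2^a-1\ge3$, and let $P\subset\{0,1\}^K$ be the Hadamard code, which has $K+1$ words. A random instance has $n$ Boolean variables and $Dn$ independent constraints. Each constraint requires a uniform tuple of $K$ distinct variables to lie in a uniform translate of $P$.

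We assume that, for all constants $K$, $D$, and $\xi>0$, no randomized polynomial-time algorithm rejects a random instance with probability $1-o(1)$ while accepting every $(1-\xi)$-satisfiable instance with probability $1-o(1)$. This is the Hadamard case of the hypothesis of [20], stated for randomized algorithms. It is supported by linear-degree sum-of-squares lower bounds [21].

**Theorem V.2.** *Assume RCSP. Let $F:[0,1]\to[0,1]$ be concave, nondecreasing, and rational at rational points, with $F(0)=0$ and $F(1)=1$. Suppose $\gamma_F=\sup_u(F(u)-u)>0$. For every $\lambda\ge1$ and $\Delta<\gamma_F/\lambda$, there are arbitrarily large constants $k$ for which no policy has $\lambda$-deficit $\Delta$ under $f(m)=F(m/k)$.*

*Likewise, for every $\psi>0$ there are arbitrarily large constants $k$ for which no polynomial-time policy with capacity $\lambda h$ guarantees $\mathbb E\,\mathrm{NAG}\ge\psi\,\mathrm{OPT}_h-\mathrm{poly}(N)T^{-c}$.*

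Both theorems hold for the squared Euclidean dissimilarity used in [1]. Place object $o$ at the $o$-th unit vector and request $r$ at $(-c_d(r,o)/2)_{o\in\mathcal N}$. Their squared distance is $c_d(r,o)$ plus a term that depends only on $r$ and cancels in the gain.

## VI. Conclusion

Under the stated hypotheses, the loss of the best efficient policy for large $k$ is the gap between the concave fetching cost and its chord, divided by the memory ratio $\lambda$. For a round trip followed by transmission, this gap is the share of the round trip in a complete miss.

We have not determined the optimal deficit for a fixed small $k$, and we have not evaluated CACAO on traces. A practical implementation would need to solve (3) on a short list of candidates supplied by an index.

---

# Supplementary Material

## S-I. Equivalent Expression of the Gain

**Lemma 1.** *Eq. (2) holds.*

*Proof.* For $|A|=k$, summation by parts gives
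$$\sum_{o\in A}d_o-\sum_{o\le k}d_o=\sum_{i<N}\alpha_i\big(k-a_i-|A\cap[i]|\big).$$
Let $j\le\min\{k,|\mathbf x|\}$. An answer with at least $j$ cached objects satisfies
$$|A\cap[i]|\le\min\{k-a_i,\ k-j+\mathbf x[i]\}.$$
Equality holds for all $i$ when $A$ consists of the first $j$ cached objects and the first $k-j$ of all remaining objects. The least excess dissimilarity of such an answer is therefore the sum in (2), whose term $i=N$ vanishes.

Since $f$ is nondecreasing, maximizing over these $j$ gives $G$. For $j>|\mathbf x|$, the term $i=N$ makes the expression in (2) nonpositive, whereas $j=0$ gives zero. ∎

## S-II. Proof of Theorem IV.1

Call $o$ *heavy* if $\lambda y_o\ge1$, and *light* otherwise. Among the first $i$ objects, let $\omega_i$ be the $\mathbf y$-mass of the light ones, and let $X_i$ be the number of sampled light ones. Put $\omega_0=X_0=0$. Let $b_i$ be $a_i$ plus the number of heavy objects among the first $i$. Heavy objects are always sampled, so $a_i+\mathbf x[i]=b_i+X_i$.

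### A. A Bound on the Fractional Gain

Let $(p,\mathbf w)$ be optimal in (3). For $j\in[k]$ and integers $l\ge0$, define
$$z_j=\sum_{j'\ge j}p_{j'},\qquad Z(l)=\sum_{j>l}z_j=\sum_jp_j(j-l)_+,\qquad \phi'_j=\phi(j)-\phi(j-1)\ge0.$$
We use $w^j_o\le p_j$ on heavy objects and $\sum_jw_o^j\le y_o$ on light ones. Since $(u-v)_+\ge u_+-v$ for $v\ge0$,
$$\sum_j\big(p_j(j-a_i)-\mathbf w^j[i]\big)_+\ge Z(b_i)-\omega_i .$$
The left side is also nonnegative. Hence
$$\widehat G(r,\mathbf y)\le\sum_{j=1}^k\phi'_jz_j-\sum_{i=1}^N\alpha_i\big(Z(b_i)-\omega_i\big)_+.\tag{4}$$

### B. Choosing the Number of Local Objects

We first merge the slots that are used with probability below $1/\lambda$. Set
$$u_j=\min\{1,\lambda z_j\},\qquad n=\Big\lfloor\sum_{j=1}^ku_j\Big\rfloor,\qquad \tilde z_j=z_j+\frac{\mathbf 1_{\{j\le n\}}-u_j}{\lambda}.$$
Then $\tilde z_j=\max\{z_j,1/\lambda\}$ for $j\le n$. For $j>n$ we have $\tilde z_j=0$, because $u_j=1$ would force $n\ge j$. Thus $\tilde z$ is nonincreasing and takes values in $[0,1]$.

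Let $\tilde Z(l)=\sum_{j>l}\tilde z_j$. Since $\sum_{j>l}u_j\ge(n-l)_+$, we have $\tilde Z(l)\le Z(l)$.

Let $V$ be uniform on $[0,1)$ and independent of $\mathbf x$. Define
$$D_i=\#\big\{l\in[k]:V<\min\{\tilde z_l,\ \tilde Z(l-1)-\omega_i\}\big\},\qquad J=\min_{0\le i\le N}(D_i+X_i).$$
We have $0\le J\le D_0\le k$. The threshold defining $D_i$ is nonincreasing in $l$, so $D_i\ge l$ exactly when $V$ is below the $l$-th threshold. Consequently,
$$\mathbb P(D_i\ge l)=\big(\tilde Z(l-1)-\omega_i\big)_+-\big(\tilde Z(l)-\omega_i\big)_+.$$
Summing over $l>b_i$ and using $J-X_i\le D_i$ gives
$$\mathbb E\big(J-a_i-\mathbf x[i]\big)_+\le\mathbb E(D_i-b_i)_+=\big(\tilde Z(b_i)-\omega_i\big)_+\le\big(Z(b_i)-\omega_i\big)_+ .$$
Now take $j=J$ in (2) and compare with (4). The dissimilarity terms drop out, leaving
$$\widehat G(r,\mathbf y)-\mathbb E\,G(r,\mathbf x)\le\sum_{j=1}^k\phi'_j\big(z_j-\mathbb P(J\ge j)\big).\tag{5}$$

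### C. The Probability of Losing a Slot

**Lemma 2.** *For $1\le j\le n$, we have $\mathbb P(J\ge j)\ge\tilde z_j-e_j/\lambda$, where $e_j=e^{-(n-j)^2/(2n)}$.*

*Proof.* Put $z=\tilde z_j$, $\mu=\lambda z\ge1$, and $s=n-j$. It suffices to show that $\mathbb P(V<z,\ J<j)\le e_j/\lambda$.

Condition on $V=v<z$. If $J<j$, then some $i$ has $D_i<l$, where $l=j-X_i\in[j]$. Since $v<z\le\tilde z_l$, this forces $v\ge\tilde Z(l-1)-\omega_i$. In the sum $\tilde Z(l-1)$, the $X_i+1$ terms indexed by $l,\dots,j$ are at least $z$, and the next $s$ terms are at least $1/\lambda$. Therefore
$$\lambda\omega_i\ge\mu X_i+s+\mu-\lambda v\qquad\text{and}\qquad X_i<j.\tag{6}$$

For $\rho\in(0,1)$, let $\theta=-\ln(1-\rho)$. The process $M_i=\exp(\rho\lambda\omega_i-\theta X_i)$ is a nonnegative supermartingale with $M_0=1$. Indeed, a light object contributes an independent factor of mean $e^{\rho\lambda y_o}(1-\rho\lambda y_o)\le1$.

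Call $\rho$ *admissible* if $\theta\ge\rho\mu$. For such $\rho$, (6) implies
$$\ln M_i\ge\rho(s+\mu-\lambda v)-(\theta-\rho\mu)j.$$
We apply the maximal inequality $\mathbb P(\max_iM_i\ge c)\le1/c$ and integrate over $v\in[0,z)$:
$$\mathbb P(V<z,\ J<j)\le e^{-\rho s+(\theta-\rho\mu)j}\,\frac{1-e^{-\rho\mu}}{\lambda\rho}\le\frac1\lambda\,e^{-\rho s+(\theta-\rho\mu)j}.\tag{7}$$
The last step uses $1-e^{-\rho\mu}\le1-e^{-\theta}=\rho$.

It remains to choose $\rho$. The ratio $\theta/\rho$ increases continuously from $1$ to $\infty$. Fix any $\rho_0\in(0,1)$, with corresponding $\theta_0$. If $\rho_0$ is admissible, use it in (7). Otherwise use the $\rho>\rho_0$ for which $\theta=\rho\mu$. In both cases the exponent in (7) is at most $-\rho_0s+(\theta_0-\rho_0)j$.

If $s=0$, let $\rho_0\to0$. If $s>0$, take $\rho_0=s/n$. The bound on the exponent becomes
$$-n\big[\rho_0+(1-\rho_0)\ln(1-\rho_0)\big]\le-\frac{n\rho_0^2}2=-\frac{s^2}{2n}.\qquad∎$$

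### D. Completing the Proof

The sequences $u_j$ and $(1-e_j)\mathbf 1_{\{j\le n\}}$ are nonincreasing and lie in $[0,1]$. They are therefore the tails $\mathbb P(J_1\ge j)$ and $\mathbb P(J_2\ge j)$ of two random variables in $\{0,\dots,k\}$. Eq. (5), Lemma 2, and the definition of $\tilde z$ give
$$\widehat G(r,\mathbf y)-\mathbb E\,G(r,\mathbf x)\le\frac{\mathbb E\,\phi(J_1)-\mathbb E\,\phi(J_2)}\lambda .$$
The numerator is always at most $1$.

If $f$ is concave, then $j/k-\gamma\le\phi(j)\le j/k$. The numerator is then at most $\gamma+(\mathbb EJ_1-\mathbb EJ_2)/k$. Finally,
$$\mathbb EJ_1-\mathbb EJ_2=\sum_ju_j-n+\sum_{j\le n}e_j\le1+\sum_{s\ge0}e^{-s^2/(2k)}\le2+\sqrt{\pi k/2}\le4\sqrt k.\qquad∎$$

## S-III. Proofs of Theorem IV.2 and the Corollaries

### A. Proof of Theorem IV.2

**Fractional guarantee.** Put $c_t=\widehat G(r_t,\mathbf y_t)-\langle\boldsymbol\pi_t,\mathbf y_t\rangle$. By linear programming duality, $\widehat G(r_t,\mathbf y)\le c_t+\langle\boldsymbol\pi_t,\mathbf y\rangle$ for all $\mathbf y\ge0$. Taking $\mathbf y=0$ shows that $c_t\ge0$, and hence $\langle\mathbf g_t,\mathbf y_t\rangle\le1$. For integral $\mathbf x$,
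$$G(r_t,\mathbf x)\le\min\{1,c_t+\langle\boldsymbol\pi_t,\mathbf x\rangle\}\le c_t+\langle\mathbf g_t,\mathbf x\rangle\le\widehat G(r_t,\mathbf y_t)+\langle\mathbf g_t,\mathbf x-\mathbf y_t\rangle.\tag{8}$$

Let $\mathbf x_*$ be an optimal static state with exactly $h$ objects, and let $W_t=\sum_o\exp(\eta\sum_{\tau<t}g_{\tau,o})$. Jensen's inequality and the bound $e^u\le1+u+u^2$ on $[0,1]$ give
$$\ln\frac hN+\frac\eta h\sum_t\langle\mathbf g_t,\mathbf x_*\rangle\le\ln\frac{W_{T+1}}{W_1}\le\frac{\eta+\eta^2}h\sum_t\langle\mathbf g_t,\mathbf y_t\rangle .$$
Thus $\sum_t\langle\mathbf g_t,\mathbf x_*-\mathbf y_t\rangle\le h\ln(N/h)/\eta+\eta T=2\eta T$. By (8), the average of $\widehat G(r_t,\mathbf y_t)$ is at least $\mathrm{OPT}_h-2\eta$.

**Integral guarantee.** The vectors $\mathbf y_t$ do not depend on the variables $U_o$. By concavity, $\widehat G(r_t,(1-\varepsilon)\mathbf y_t)\ge\widehat G(r_t,\mathbf y_t)-\varepsilon$. By Theorem IV.1, the untruncated sample loses at most a further $\kappa/\lambda$.

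The expected size of the sample is at most $(1-\varepsilon)\lambda h$. By the Chernoff bound, truncation occurs with probability at most $e^{-\varepsilon^2\lambda h/2}$, and it then loses at most $1$. Adding these losses gives the stated bound.

**Update cost.** We have $y_{t+1,o}\le y_{t,o}(1+2\eta g_{t,o})$, and both vectors have sum $h$. Hence $\|\mathbf y_{t+1}-\mathbf y_t\|_1\le4\eta$. In expectation, at most $4\lambda\eta$ objects enter or leave the sample per step. Each such change causes at most one insertion into the truncated state. ∎

### B. Proof of Corollary IV.3

If $e^{-\varepsilon^2\lambda h/2}\le\varepsilon$, apply Theorem IV.2, whose gain bound is trivial when $\eta>1$. Otherwise $h$ is bounded by a constant. Exponential weights over all $\binom Nh$ states then runs in polynomial time and has regret $O(\sqrt{hT\ln N})$ [16]. ∎

### C. Proof of Corollary IV.4

Let $B$ be the optimal cost. Try each set as the most expensive one in an optimal solution, and delete all costlier sets. Discard the elements that can no longer be satisfied.

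View the sets as objects and each element as a request with a flat fetching cost and $k$ equal to its demand. The dissimilarity is $0$ to the sets containing the element and $1$ to the others. Then $G$ is the indicator that the element is satisfied.

By linear programming, find the cheapest $\mathbf y$ with $\sum_r\widehat G(r,\mathbf y)\ge qn$. For the correct guess, its cost is at most $B$. Sample as in Theorem IV.1 with $\lambda=2/(\varepsilon q)$, noting that the sampling does not depend on $k$.

The expected number of satisfied elements is at least $qn-n/\lambda=(1-\varepsilon)qn+n/\lambda$. The target is therefore met with probability at least $1/\lambda$. The cost has mean at most $\lambda B$ and variance at most $\lambda B^2$, so it exceeds $3\lambda B$ with probability at most $1/(4\lambda)$. Repeat, and return the cheapest sample that meets the target. ∎

## S-IV. From Online Policies to Static Allocations

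For a list of requests, let $\bar G(\mathbf x)$ be the average gain over the list. It can be evaluated in polynomial time by (2).

**Lemma 3.** *Let $g_0,g_1$ be constants with $g_1-g_0>\Delta$. A policy with $\lambda$-deficit $\Delta$ yields a randomized polynomial-time test that accepts with high probability if some $|\mathbf x|\le h$ has $\bar G(\mathbf x)\ge g_1$. The test always rejects if every $|\mathbf x|\le\lambda h$ has $\bar G(\mathbf x)\le g_0$. The same holds for a multiplicative guarantee $\psi$ with $\psi g_1>g_0$.*

*Proof.* Run the policy on $T$ independent uniform requests from the list, and accept if some state has $\bar G(\mathbf x_t)>g_0$. Since $\mathbf x_t$ is independent of $r_t$, we have $\mathbb E\,\mathrm{NAG}=\frac1T\sum_t\mathbb E\,\bar G(\mathbf x_t)$.

In the first case $\mathbb E\,\mathrm{OPT}_h\ge g_1$. For a large enough polynomial $T$, the expected gain then exceeds $g_0$ by a constant. The test accepts with constant probability, which repetition amplifies. ∎

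## S-V. Proof of Theorem V.1

**Construction.** Fix a small $\varepsilon<1/(5\lambda)$, and choose $\ell$ with $(4/5)^\ell\le\varepsilon/(2\lambda)$. Let $Z\subseteq\{0,1\}^\ell$ consist of the lexicographically largest strings, with density $z\in[1/\lambda-2\varepsilon,\,1/\lambda-\varepsilon]$. This set is closed upward. Put $\delta=\varepsilon/(4\ell)$.

Take an instance $(L,R,E)$ of Manurangsi's problem with $n$ large. We may assume that its edge density is at least $1/5$, since otherwise it cannot contain the large biclique. For $v\in L$, let $B_v\subseteq R$ be the set of non-neighbors of $v$.

The catalog is $R^\ell$ and the requests are the elements of $L^\ell$. Request $r$ has dissimilarity $0$ to the objects in $B_r=B_{r_1}\times\dots\times B_{r_\ell}$, and $1$ to all others. Set $N=n^\ell$ and $h=k=\lfloor(z+\ell\delta)N\rfloor$. Then
$$\lambda h\le(1-\ell\delta)N,\qquad \mathbb E_r|B_r|\le(4/5)^\ell N\le\varepsilon k.\tag{9}$$

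**Completeness.** Let $Q\times W$ be the biclique, so that $B_v\cap W=\emptyset$ for $v\in Q$. Store every object $o$ with $(\mathbf 1_{\{o_i\notin W\}})_i\in Z$. There are at most $h$ of them, and we pad the cache to size $h$.

At least a fraction $z-\ell\delta$ of the requests satisfy $(\mathbf 1_{\{r_i\in Q\}})_i\in Z$. Because $Z$ is closed upward, these requests have all of $B_r$ in the cache and gain $1$.

Every request gains at least $1-\beta-|B_r|/k$. This is trivial when $|B_r|>k$. Otherwise, fetch the missing part of $B_r$ and complete the answer locally. By (9),
$$\bar G\ge1-\beta+\beta/\lambda-4\varepsilon .$$

**Soundness.** Suppose there is no $K_{\delta n,\delta n}$. We claim that whenever $U\subseteq L^\ell$ and $W\subseteq R^\ell$ have density at least $\ell\delta$, some $r\in U$ has $B_r\cap W\ne\emptyset$.

For $\ell=1$ this is the hypothesis. For larger $\ell$, consider in each of $U$ and $W$ the first coordinates whose fibers have density at least $(\ell-1)\delta$. They form a set of density at least $\delta$. Choose $r_1$ and $o_1\in B_{r_1}$ from these two sets, and apply induction to their fibers. This proves the claim.

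Now let $|\mathbf x|\le\lambda h$. By (9), we can apply the claim with $W$ equal to the complement of $\mathbf x$. Hence fewer than a fraction $\ell\delta$ of the requests have $B_r\subseteq\mathbf x$. Also by (9), at most a fraction $\varepsilon$ have $|B_r|>k$.

Every other request must fetch an object or omit a member of $B_r$, and so gains at most $1-\beta$. Thus $\bar G(\mathbf x)\le1-\beta+2\varepsilon$.

The gap is at least $\beta/\lambda-6\varepsilon$, and $k$ grows with $n$. Lemma 3 completes the proof. ∎

## S-VI. Proof of Theorem V.2

Here partial answers have value, so it is not enough to force one missing object. We construct instances in which no cache holds more than a prescribed fraction of a typical answer. The starting point is the incidence between constraints and literals used in [22], [23].

### A. Parameters and Typical Instances

Let $\varphi(s)=1-F(1-s)$, a convex function with $\varphi(0)=0$. Choose a rational $s\in(0,1)$ for which $s-\varphi(s)$ is as close to $\gamma_F$ as desired. Put $d=\varphi(s)/s\le1$, and fix a small $\varepsilon<s/5$. Choose the following constants in order:

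1. An integer $\ell$ and a set $Z\subseteq\{0,1\}^\ell$ whose density $z$ satisfies $s-4\varepsilon\le\lambda z\le s-3\varepsilon$.
2. A number $\xi\le\varepsilon^2/(4\lambda\ell^2)$ with $1/\xi$ a positive integer.
3. An arity $K$ so large that $\delta=2e^{-2\xi^2K}$ satisfies $\ell\delta(K+1)^\ell\le\varepsilon^2/2$.
4. A sufficiently large integer $D$.

Given a CSP instance, let $\Lambda=[n]\times\{0,1\}$ be its set of literals. A *local assignment* is a constraint together with one of its $K+1$ satisfying assignments. It specifies $K$ literals on distinct variables.

**Lemma 4.** *With probability $1-o(1)$, a random instance has both of the following properties.*

*(i) The variable degrees satisfy $\frac1n\sum_v|\deg v-DK|\le\xi DK$.*

*(ii) For every $g:\Lambda\to[0,1]$, at most a fraction $\delta$ of the local assignments have $g$-average above $\mathbb Eg+2\xi$.*

*Proof.* Each degree is binomial with mean $DK$. The left side of (i) therefore has mean at most $\sqrt{DK}\le\xi DK/2$. Changing one constraint changes it by at most $2K/n$, so the bounded differences inequality proves (i).

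For (ii), round $g$ up to multiples of $\xi$. It suffices to prove the statement with error $\xi$ for these $(1+1/\xi)^{2n}$ functions.

For a fixed codeword, a random constraint gives uniform literals on $K$ distinct uniform variables. By Maclaurin's inequality, the moment generating function of their $g$-sum is at most that of $K$ independent literals. Hoeffding's bound thus shows that their average exceeds $\mathbb Eg+\xi$ with probability at most $\delta/2$.

The fraction of bad local assignments is consequently an average of $Dn$ independent $[0,1]$-valued variables, each of mean at most $\delta/2$. It exceeds $\delta$ with probability at most $e^{-\delta^2Dn/2}$. A union bound proves (ii) for large $D$. ∎

### B. Construction

A *shared object* is an $\ell$-tuple $o=(o_1,\dots,o_\ell)$ of local assignments. Its *box* is $o_1\times\dots\times o_\ell\subseteq\Lambda^\ell$, where we identify $\Lambda^\ell$ with $[n]^\ell\times\{0,1\}^\ell$. Put
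$$h=(Dn)^\ell,\qquad k=\lfloor(1-\varepsilon)(DK)^\ell\rfloor\ge(1-2\varepsilon)(DK)^\ell .$$
There are $(K+1)^\ell h$ shared objects. The number $k$ is a constant, and it grows with $D$.

For each *type* $(v,c)\in[n]^\ell\times\{0,1\}^\ell$, let $A_{v,c}$ be the set of shared objects whose box contains $(v,b)$ for some $b\in c\oplus Z$. Create $\lceil\lambda h/\varepsilon\rceil$ requests of each type, and give every request $k$ new private objects. A request has dissimilarity $0$ to its private objects, $d/k$ to $A_{v,c}$, and $1$ to everything else. The construction has polynomial size.

### C. Completeness

Suppose (i) holds and an assignment $\sigma$ satisfies at least a fraction $1-\xi$ of the constraints. Store all $\ell$-tuples of local assignments that agree with $\sigma$. There are at most $h$ of them.

Let $\deg_\sigma$ count the satisfied constraints containing a variable. The average of $(DK-\deg_\sigma)_+$ is at most $2\xi DK$. By Markov's inequality, all but a fraction $\varepsilon/\ell$ of the variables have $\deg_\sigma\ge(1-\varepsilon/\ell)DK$. Hence $\prod_i\deg_\sigma(v_i)\ge k$ for at least a fraction $1-\varepsilon$ of the tuples $v$.

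For each $v$, a fraction $z$ of the vectors $c$ satisfy $\sigma(v)\in c\oplus Z$. For these types, the cache holds $\prod_i\deg_\sigma(v_i)$ objects of $A_{v,c}$. Whenever it holds at least $k$, the gain is at least $1-d$. Therefore
$$\bar G\ge(1-\varepsilon)z(1-d)\ge\frac{s-\varphi(s)}\lambda-5\varepsilon.\tag{10}$$

### D. Soundness

Suppose (ii) holds. Then, for every $g:\Lambda^\ell\to[0,1]$, at most a fraction $\ell\delta$ of the boxes have $g$-average above $\mathbb Eg+2\ell\xi$. To see this, replace the factors $\Lambda$ by $o_1,\dots,o_\ell$ one at a time. At step $i$, apply (ii) to the function that averages $g$ over $o_1\times\dots\times o_{i-1}\times\{\cdot\}\times\Lambda^{\ell-i}$.

Let $|\mathbf x|\le\lambda h$. Let $Q$ be the set of types with $|\mathbf x\cap A_{v,c}|>sk$, and let $q$ be its density. Define $g(v,b)$ as the fraction of $\zeta\in Z$ for which $(v,b\oplus\zeta)\in Q$. Then $\mathbb Eg=q$.

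For a shared object $o$, the number of types $(v,c)\in Q$ with $o\in A_{v,c}$ equals $K^\ell|Z|$ times the $g$-average of its box. Counting incidences between $\mathbf x$ and $Q$ gives
$$q(2n)^\ell sk\le K^\ell|Z|\,h\,\big[\lambda(q+2\ell\xi)+\ell\delta(K+1)^\ell\big]\le z(2n)^\ell(DK)^\ell(\lambda q+\varepsilon^2).$$
Hence $q(s-2\varepsilon)\le q(s-3\varepsilon)+\varepsilon^2$, that is, $q\le\varepsilon$.

At most a fraction $\varepsilon$ of the requests have one of their private objects in $\mathbf x$. Consider any other request whose type is outside $Q$. An answer containing an object of dissimilarity $1$ gains nothing. Any other answer uses $j\le sk$ cached objects, all from $A_{v,c}$. It gains at most $\varphi(j/k)-dj/k$, which is nonpositive by convexity. Therefore
$$\bar G(\mathbf x)\le2\varepsilon.\tag{11}$$

### E. Completing the Proof

Suppose a policy has $\lambda$-deficit $\Delta<\gamma_F/\lambda$, or a multiplicative guarantee $\psi>0$. Choose $s$ and $\varepsilon$ so that Lemma 3 applies to the bounds (10) and (11).

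Given a CSP instance, accept if the checkable property (i) fails. Otherwise, run the test of Lemma 3 on the construction above. By (10), every $(1-\xi)$-satisfiable instance is accepted with probability $1-o(1)$. By Lemma 4 and (11), a random instance is rejected with probability $1-o(1)$. This contradicts RCSP. ∎
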